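\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent{\it Proof.}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Boundedness of a Variable Metric Proximal Linearized ADMM without Coercivity:
An Exact Criterion for Semialgebraic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far coercivity can be relaxed in Yashtini's analysis of the
variable metric proximal linearized ADMM (PL-ADMM). We keep the smoothness and range assumptions
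and a sufficient decrease condition. We assume that the data are semialgebraic and that the
objective is bounded below on the feasible set. To each such problem we attach an escape index
$\tau\in[0,1]$. We prove that the iterates are bounded for all starting points and all admissible
metrics if and only if $\tau=0$, and that they then converge. The index also controls the permitted
condition number $\kappa$ of the metrics in the nonsmooth block. For large proximal terms, some run
diverges if $2\sqrt\kappa/(1+\kappa)<\tau$. Every run converges if this quantity exceeds $2\tau$,
or if it exceeds $\tau$ and the nonsmooth term is weakly convex. The index vanishes for deep and
nonnegative matrix factorization with a coercive loss. A single bias changes the answer: for a
scalar linear network with $N+1\ge3$ weights and one bias, the threshold is exactly
$\kappa=(\sqrt N+1)^2/(\sqrt N-1)^2$. Above it, for a simple splitting, even a constant metric
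diverges from an open set of primal starting points.
\end{abstract}

\section{Introduction}
\subsection{History}
Convergence proofs for the nonconvex alternating direction method of multipliers (ADMM) usually
have two stages. One first shows that the iterates are bounded. The Kurdyka-{\L}ojasiewicz (K{\L})
argument \cite{ABS} then shows that they have finite length. The first stage normally rests on
coercivity. Wang, Yin, and Zeng \cite{WYZ} assumed coercivity on the feasible set, and Themelis and
Patrinos \cite{TP} obtained bounded iterates from bounded level sets. Bo\c{t} and Nguyen \cite{BN}
allowed variable metrics without any monotonicity. Yashtini \cite{Y} also linearized the penalty
term in the nonsmooth block, and assumed both functions of that block to be coercive.
Gon\c{c}alves, Melo, and Monteiro \cite{GMM} needed only a lower bound on a penalized objective,
but their conclusions concern residuals rather than iterates.

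Coercivity fails for matrix factorization, and for underdetermined least squares with $\ell_0$,
SCAD, or MCP penalties. Without it, the K{\L} theory gives only an alternative: the sequence
converges or tends to infinity \cite{AMA,QMLM}. Josz \cite{Josz} excluded the second case for the
gradient method with small steps on definable functions whose gradient trajectories are bounded.
For factorization problems, such bounds are derived from conserved quantities \cite{BRTW,JL}.
These quantities are in general no longer conserved when the metric changes.

The closest geometric result is due to D'Acunto and Grandjean \cite{DG}. For a $C^2$ semialgebraic
function $F$ they proved an inequality $\|x\|\|\nabla F(x)\|\ge C|F(x)-\zeta|^\theta$ at infinity,
with $\theta\le1$. They showed that the gradient flow trivializes $F$ near a regular value $\zeta$
if $\theta<1$. A one-sided nonsmooth form of the condition $\theta<1$ turns out to be necessary and
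sufficient for the boundedness of PL-ADMM. Our comparison of function values with powers of
$\|x\|$ is inspired by the characteristic exponents of Kurdyka, Mostowski, and Parusi\'nski
\cite{KMP}, which Grandjean \cite{G} used for gradient flows at infinity.

\subsection{Optimization problem and the PL-ADMM algorithm}
We study the problem
\begin{equation}\label{OP}
\min_{x\in\R^n,\;y\in\R^m}\ f(x)+g(x)+h(y)\qquad{\rm s.t.}\quad Ax+By+c=0,
\end{equation}
where $g$ and $h$ are smooth. Its augmented Lagrangian is
\[
\mathcal L^\alpha(x,y,z)=f(x)+g(x)+h(y)+\ip{z}{Ax+By+c}+\frac\alpha2\|Ax+By+c\|^2 .
\]
With $p^k:=\nabla g(x^k)+A^*\big(z^k+\alpha(Ax^k+By^k+c)\big)$, the PL-ADMM of \cite{Y} reads
\begin{equation}\label{Alg}
\begin{aligned}
x^{k+1}&\in\arg\min_x\ \hat f^k(x):=f(x)+\ip{p^k}{x-x^k}+\tfrac12\|x-x^k\|^2_{Q_1^k},\\
y^{k+1}&=\arg\min_y\ \ip{\nabla h(y^k)+B^*z^k}{y}+\tfrac\alpha2\|Ax^{k+1}+By+c\|^2
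+\tfrac12\|y-y^k\|^2_{Q_2^k},\\
z^{k+1}&=z^k+\alpha\beta(Ax^{k+1}+By^{k+1}+c).
\end{aligned}
\end{equation}
Under the range assumption below, the constraint is equivalent to
$y=Y(x):=-B^\dagger(Ax+c)$, where $B^\dagger=(B^*B)^{-1}B^*$. The {\it reduced objective} is
\[
F:=f+\Phi,\qquad \Phi:=g+h\circ Y .
\]

\subsection{Main contribution}
All results on PL-ADMM are proved under Assumptions \ref{A} and \ref{B}. In particular, the data
are semialgebraic, $F$ is bounded below, and the parameters give sufficient decrease. Let
$\eta I\preceq Q_1^k\preceq\kappa\eta I$, put $\chi_\kappa:=2\sqrt\kappa/(1+\kappa)$, and let $\tau$
be the escape index of Definition \ref{def:arc}. We prove the following.
\begin{itemize}
\item Every run is bounded if and only if $\tau=0$. In that case every run has finite length and
converges to a stationary point (Theorem \ref{thm:iff}). So, in this class, no weaker hypothesis
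can replace coercivity in \cite[Theorem 1]{Y}.
\item For large $\eta$, some run diverges if $\chi_\kappa<\tau$ (Theorem \ref{thm:div}). For large
$\eta$, every run converges if $\chi_\kappa>2\tau$, or if $\chi_\kappa>\tau$ and $f$ is weakly convex
(Theorem \ref{thm:conv}).
\item The index vanishes for deep and nonnegative matrix factorization with a coercive loss, and
for objectives that are quadratic on finitely many polyhedral pieces (Theorem \ref{thm:zero}).
\item For a scalar linear network with one bias, we compute the threshold for $\kappa$ at large
$\eta$ exactly. It tends to $1$ as the depth grows (Theorem \ref{thm:bias}). Above it, for the
splitting $g=h=0$, a constant metric diverges from an open set of primal starting points
(Theorem \ref{thm:const}).
\end{itemize}

\subsection{Notation}
We write $\|d\|_Q^2=\ip{d}{Qd}$, $u^k=(x^k,y^k,z^k)$, $\Delta u^k=u^k-u^{k-1}$, and
\[
s_k:=\|\Delta u^k\|,\qquad \delta_k:=\big(\|\Delta y^k\|^2+\|\Delta z^k\|^2\big)^{1/2}.
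\]
The letter $C$ denotes positive constants that may change from line to line. We write $a\asymp b$
if $a/b$ stays between two positive constants. For $x\in{\rm dom}\,F$ and $\mu\ge0$, let
\[
\partial_\mu F(x):=\Big\{v:\ F(x')\ge F(x)+\ip{v}{x'-x}-\frac\mu2\|x'-x\|^2\ \ \forall x'\in\R^n\Big\}.
\]
This set is contained in the limiting subdifferential $\partial F(x)$. A point $(x,y,z)$ is
{\it stationary} if $0\in\partial f(x)+\nabla g(x)+A^*z$, $\nabla h(y)+B^*z=0$, and $Ax+By+c=0$.

\subsection{Basic results on semialgebraic sets and metrics}
We use three standard facts; see \cite{BCR,DM}.
\begin{itemize}
\item[(S1)] Sets defined by first-order formulas from semialgebraic sets are semialgebraic.
A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S2)] Near $+\infty$ or $0^+$, a semialgebraic function of one variable is $C^1$ and monotone.
It has a convergent Puiseux expansion, which can be differentiated term by term. In particular,
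it is zero or asymptotic to $c_0t^a$ with $c_0\ne0$ and $a\in\mathbb Q$.
\item[(S3)] In a semialgebraic family of such functions, only finitely many leading exponents $a$
occur. (Each member satisfies a nonzero polynomial equation of bounded degree.)
\end{itemize}
The next lemma is a classical form of the Kantorovich inequality.

\begin{lemma}\label{secant}{\bf(Secant equation)}
Let $d\ne0$, $\eta>0$, and $\kappa\ge1$. A symmetric $Q$ with $\eta I\preceq Q\preceq\kappa\eta I$
and $Qd=p$ exists if and only if $\ip{p-\eta d}{\kappa\eta d-p}\ge0$. In that case
$\ip pd\ge\chi_\kappa\|p\|\|d\|$.
\end{lemma}
\begin{proof}
With $p'=p-\frac12(1+\kappa)\eta d$, the condition says $\|p'\|\le\frac12(\kappa-1)\eta\|d\|$.
This is clearly necessary. Conversely, take $Q=\frac12(1+\kappa)\eta I+(\|p'\|/\|d\|)S$, where $S$
is a reflection or the identity and maps $d$ to the direction of $p'$. Finally, the condition gives
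$(1+\kappa)\eta\ip pd\ge\|p\|^2+\kappa\eta^2\|d\|^2\ge2\sqrt\kappa\,\eta\|p\|\|d\|$.
\end{proof}

\subsection{The escape index}
\begin{definition}\label{def:arc}
An {\rm arc} is a semialgebraic map $t\mapsto(x(t),v(t))$, defined for large $t$, such that
$\|x(t)\|=t$, the values $F(x(t))$ are bounded, and $v(t)\in\partial_\mu F(x(t))$ for some $\mu$
independent of $t$. If $v(t)\ne0$ for large $t$, we put
\[
\omega:=\lim_{t\to\infty}\frac{x(t)}t,\qquad
\bar\omega:=-\lim_{t\to\infty}\frac{v(t)}{\|v(t)\|},
\]
and call $\ip\omega{\bar\omega}$ the {\rm cosine} of the arc. An {\rm escape arc} is an arc with
positive cosine. The {\rm escape index} $\tau$ is the supremum of the cosines of all escape arcs,
with $\tau=0$ if there are none.
\end{definition}
The limits exist by (S2). Informally, $\tau$ measures how directly a negative subgradient can point
outward, far away in a sublevel set. A coercive $F$ has no arcs. By (S2), a semialgebraic curve with
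$\|x\|\to\infty$ can be reparametrized by $t=\|x\|$, and we do so without comment.

\begin{definition}
The escape arcs are {\rm uniform} if there is one $\mu_0$ such that every escape arc satisfies
$v(t)\in\partial_{\mu_0}F(x(t))$ for all large $t$.
\end{definition}
This holds if $f$ is weakly convex. Indeed, $F+\frac{\mu_0}2\|\cdot\|^2$ is then convex for some
$\mu_0$, so that $\partial_\mu F\subseteq\partial_{\mu_0}F$ for all $\mu$.

\subsection{Organization}
Section \ref{sec2} relates the regularized augmented Lagrangian to $F$. Section \ref{sec3} proves
gradient inequalities at infinity. Section \ref{sec4} contains the convergence and divergence
theorems, and Section \ref{sec5} computes the index in examples. Section \ref{sec6} lists what
remains open.

\section{Augmented Lagrangian based Properties}\label{sec2}
\begin{assumption}\label{A}{\bf(Data)}\\
A1. $f,g,h$ are semialgebraic, and $f$ is proper and lower semicontinuous;\\
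A2. $\nabla g$ and $\nabla h$ are Lipschitz continuous with constants $L_g$ and $L_h$;\\
A3. $\lambda:=\lambda_{\min}(B^*B)>0$ and ${\rm Im}(A)\cup\{c\}\subseteq{\rm Im}(B)$;\\
A4. $F$ is bounded from below.
\end{assumption}

\begin{assumption}\label{B}{\bf(Sufficient decrease condition)}
We fix $\alpha>0$, $\beta\in(0,2)$, and symmetric matrices with
$0\preceq q_2^-I\preceq Q_2^k\preceq q_2I$. With $\rho:=1-|1-\beta|$, they satisfy
\begin{equation}\label{par}
2q_2^-+\alpha\lambda-L_h>\frac{2\beta(L_h+2q_2)^2}{\alpha\lambda\rho^2}.
\end{equation}
\end{assumption}

Both assumptions are in force from now on. Let $\eta>\eta_0:=\alpha\|A\|^2+L_g$ and $\kappa\ge1$.
An {\it $(\eta,\kappa)$-run} is a sequence generated by (\ref{Alg}), from any starting point, with
symmetric matrices $\eta I\preceq Q_1^k\preceq\kappa\eta I$. A {\it run} is an $(\eta,\kappa)$-run for
some such $\eta$ and $\kappa$. For $Q_2^k=0$ these are the conditions of \cite[Assumption 2(i)]{Y},
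with the lower bound on $Q_1^k$ read as a bound on its smallest eigenvalue. For $Q_2^k\ne0$ the
constants differ, so we include the descent estimate, following \cite{BN,GMM,Y}.

We first note that
\begin{equation}\label{2L}
\alpha\lambda>2L_h .
\end{equation}
Indeed, $\beta\ge\rho\ge\rho^2$. So by (\ref{par}) the convex polynomial
$a^2+(2q_2-L_h)a-2(L_h+2q_2)^2$ is positive at $a=\alpha\lambda$, while it is nonpositive at $a=0$
and at $a=2L_h$. It follows that $\nabla\Phi$ is Lipschitz with constant
$L_g+L_h\|A\|^2/\lambda\le\eta_0$. Since $f=F-\Phi$ and $\eta>\eta_0$, A4 shows that the $x$
subproblem always has a solution.

Define
\[
\theta_0:=\frac{\beta(L_h+2q_2)(L_h+q_2)}{\alpha\lambda\rho^2},\qquad
\theta_1:=\frac{\beta(L_h+2q_2)q_2}{\alpha\lambda\rho^2},\qquad
\gamma_0:=\frac{1-\rho}{\alpha\beta\lambda\rho}.
\]
By (\ref{par}) we can fix $r>1$ such that
\[
\sigma_0:=\min\Big\{q_2^-+\frac{\alpha\lambda-L_h}2-r(\theta_0+\theta_1),\ \frac{r-1}{\alpha\beta}\Big\}>0.
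\]
The regularized augmented Lagrangian is
\[
\cR_k:=\mathcal L^\alpha(u^k)+r\gamma_0\|B^*\Delta z^k\|^2+r\theta_0\|\Delta y^k\|^2 .
\]
We also put
\[
\cV_k:=\cR_k-F(x^k),\qquad \varepsilon^k:=\nabla\Phi(x^k)-p^{k-1},\qquad
\cD_k:=f(x^{k-1})-f(x^k)-\ip{p^{k-1}}{\Delta x^k}.
\]
The next lemma does not use the $x$ update. This matters for the construction of divergent runs.

\begin{lemma}\label{yz}{\bf(The $y$ and $z$ updates)}
Let $\{x^k\}$ be any sequence with $x^k\in{\rm dom}\,f$ for $k\ge1$, and let $y^k,z^k$ follow the
last two lines of (\ref{Alg}). There is a constant $C$, depending only on the data and the constants
of Assumption \ref{B}, such that for $k\ge1$
\begin{itemize}
\item[(a)] $0\le\cV_k\le C\delta_k^2$;
\item[(b)] $\|\varepsilon^k\|\le C(\|\Delta x^k\|+\delta_k)$;
\item[(c)] $\cR_k-\cR_{k+1}\ge\cD_{k+1}-\frac{\eta_0}2\|\Delta x^{k+1}\|^2+\sigma_0\delta_{k+1}^2$.
\end{itemize}
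\end{lemma}
\begin{proof}
Let $d^k=y^k-Y(x^k)$. Then $Ax^k+By^k+c=Bd^k$ and $\Delta z^k=\alpha\beta Bd^k$. Hence
$\|d^k\|\le C\delta_k$ and $\|B^*\Delta z^k\|^2\ge\lambda\|\Delta z^k\|^2$. The optimality condition
for $y^k$ is
\begin{equation}\label{opt}
\nabla h(y^{k-1})+B^*z^{k-1}+\alpha B^*Bd^k+Q_2^{k-1}\Delta y^k=0 .
\end{equation}

Part (a). We have
\[
\mathcal L^\alpha(u^k)-F(x^k)=h(y^k)-h(y^k-d^k)+\ip{B^*z^k}{d^k}+\frac\alpha2\|Bd^k\|^2 .
\]
By (\ref{opt}), this differs by at most $\frac{L_h}2\|d^k\|^2$ from
\[
\ip{\nabla h(y^k)-\nabla h(y^{k-1})-Q_2^{k-1}\Delta y^k}{d^k}-(1-\beta)\alpha\|Bd^k\|^2
+\frac\alpha2\|Bd^k\|^2 .
\]
The upper bound follows. For the lower bound, note that
$\gamma_0\|B^*\Delta z^k\|^2\ge|1-\beta|\alpha\|Bd^k\|^2$ and
$\theta_0\ge(L_h+q_2)^2/(\alpha\lambda)$. Therefore
\begin{align*}
\cV_k&\ge\frac{(L_h+q_2)^2}{\alpha\lambda}\|\Delta y^k\|^2-(L_h+q_2)\|\Delta y^k\|\|d^k\|
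+\frac{\alpha\lambda-L_h}2\|d^k\|^2\\
&\ge\frac{\alpha\lambda-2L_h}4\|d^k\|^2,
\end{align*}
which is nonnegative by (\ref{2L}).

Part (b). Since $A=BB^\dagger A$,
\[
\varepsilon^k=\nabla g(x^k)-\nabla g(x^{k-1})
-(B^\dagger A)^*\big[\nabla h(y^k-d^k)+B^*z^{k-1}\big]-\alpha A^*Bd^{k-1}.
\]
The bracket is $O(\delta_k)$ by (\ref{opt}), and $Bd^{k-1}=Bd^k-A\Delta x^k-B\Delta y^k$.

Part (c). The smooth part of $\mathcal L^\alpha(\cdot,y^k,z^k)$ has an $\eta_0$-Lipschitz gradient,
equal to $p^k$ at $x^k$. The $y$ subproblem is quadratic with Hessian $\alpha B^*B+Q_2^k$. Treating
the three updates in turn, we get
\begin{equation}\label{Ldec}
\begin{aligned}
\mathcal L^\alpha(u^k)-\mathcal L^\alpha(u^{k+1})\ge{}&\cD_{k+1}-\frac{\eta_0}2\|\Delta x^{k+1}\|^2\\
&+\Big(q_2^-+\frac{\alpha\lambda-L_h}2\Big)\|\Delta y^{k+1}\|^2-\frac1{\alpha\beta}\|\Delta z^{k+1}\|^2 .
\end{aligned}
\end{equation}
Let $w^{k+1}=-\nabla h(y^k)-Q_2^k\Delta y^{k+1}$. By (\ref{opt}),
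$B^*z^{k+1}=(1-\beta)B^*z^k+\beta w^{k+1}$. The convexity of $\|\cdot\|^2$ and the Cauchy-Schwarz
inequality give
\begin{align*}
\|B^*\Delta z^{k+1}\|^2&\le(1-\rho)\|B^*\Delta z^k\|^2+\frac{\beta^2}\rho\|\Delta w^{k+1}\|^2,\\
\|\Delta w^{k+1}\|^2&\le(L_h+2q_2)\big((L_h+q_2)\|\Delta y^k\|^2+q_2\|\Delta y^{k+1}\|^2\big).
\end{align*}
Subtracting $(1-\rho)\|B^*\Delta z^{k+1}\|^2$ in the first line and dividing by
$\alpha\beta\lambda\rho$, we obtain
\[
\frac1{\alpha\beta}\|\Delta z^{k+1}\|^2\le\theta_0\|\Delta y^k\|^2+\theta_1\|\Delta y^{k+1}\|^2
+\gamma_0\big(\|B^*\Delta z^k\|^2-\|B^*\Delta z^{k+1}\|^2\big).
\]
Multiply this by $r$ and combine it with (\ref{Ldec}).
\end{proof}

\begin{lemma}\label{run}{\bf(Descent and angle inequalities)}
Along an $(\eta,\kappa)$-run, let $v^k:=\varepsilon^k-Q_1^{k-1}\Delta x^k$. The following hold for
$k\ge2$.
\begin{itemize}
\item[(a)] $v^k\in\partial_\mu F(x^k)$ with $\mu=\kappa\eta+\eta_0$, and $\|v^k\|\le(\kappa\eta+C)s_k$.
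\item[(b)] $\cR_{k-1}-\cR_k\ge\sigma s_k^2$, where $\sigma=\min\{\sigma_0,(\eta-\eta_0)/2\}$.
\item[(c)] Given $\kappa$, $\mu_0\ge0$, and $\chi\in(0,\chi_\kappa)$, there is $\bar\eta$,
independent of the run, such that for $\eta\ge\bar\eta$
\[
\cR_{k-1}-\cR_k\ge\nu\chi\|v^k\|\|\Delta x^k\| .
\]
Here $\nu=1$ if $v^k\in\partial_{\mu_0}F(x^k)$, and $\nu=\frac12$ otherwise.
\end{itemize}
\end{lemma}
\begin{proof}
Write $Q=Q_1^{k-1}$, $d=\Delta x^k$, and $\xi^k=-p^{k-1}-Qd=v^k-\nabla\Phi(x^k)$. The minimality
of $x^k$ says that
\begin{equation}\label{prox}
f(x)\ge f(x^k)+\ip{\xi^k}{x-x^k}-\tfrac12\|x-x^k\|_Q^2\qquad\forall x.
\end{equation}
With Lemma \ref{yz}(b) this gives (a). Taking $x=x^{k-1}$ gives $\cD_k\ge\frac12\|d\|_Q^2$, and (b)
follows from Lemma \ref{yz}(c).

If $v^k\in\partial_{\mu_0}F(x^k)$, then $\xi^k\in\partial_{\mu_0+\eta_0}f(x^k)$, so
$\cD_k\ge\|d\|_Q^2-\frac12(\mu_0+\eta_0)\|d\|^2$. In both cases, Lemmas \ref{secant} and \ref{yz}(c)
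give
\[
\cR_{k-1}-\cR_k\ge\nu\chi_\kappa\|Qd\|\|d\|-C\|d\|^2+\sigma_0\delta_k^2 .
\]
By Lemma \ref{yz}(b) and Young's inequality,
$\|v^k\|\|d\|\le\|Qd\|\|d\|+C\|d\|^2+\sigma_0\delta_k^2$. These constants do not depend on $\eta$.
Since $\nu\chi\le1$ and $\|Qd\|\ge\eta\|d\|$,
\[
\cR_{k-1}-\cR_k-\nu\chi\|v^k\|\|d\|\ge\Big(\frac{\chi_\kappa-\chi}2\,\eta-C\Big)\|d\|^2 .
\]
This proves (c).
\end{proof}

\section{{\L}ojasiewicz Inequalities at Infinity}\label{sec3}
\begin{lemma}\label{arc}{\bf(Values along an arc)}
Consider an arc, and put $\zeta=\lim F(x(t))$ and $e(t)=F(x(t))-\zeta$.
\begin{itemize}
\item[(a)] If $e(t)>0$ for large $t$, then $e(t)\sim e_0t^{-a}$ with $e_0,a>0$. Moreover,
$v(t)\ne0$ for large $t$, and
\begin{equation}\label{cos}
\ip\omega{\bar\omega}=\lim_{t\to\infty}\frac{a\,e(t)}{t\|v(t)\|}.
\end{equation}
\item[(b)] On an escape arc, $e(t)>0$ for large $t$, and $\|v(t)\|\sim c_0t^{-a-1}$ with $c_0>0$.
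\end{itemize}
\end{lemma}
\begin{proof}
By (S2), $x$ and $e$ are $C^1$ for large $t$, and $x'(t)\to\lim x(t)/t$. The function
$t'\mapsto e(t')-\ip{v(t)}{x(t')}+\frac\mu2\|x(t')-x(t)\|^2$ is minimal at $t'=t$. Hence
\begin{equation}\label{chain}
e'(t)=\ip{v(t)}{x'(t)}.
\end{equation}
In case (a), (S2) gives the expansion of $e$, and $e'(t)\sim-ae(t)/t$. So $v(t)\ne0$, and dividing
(\ref{chain}) by $-\|v(t)\|$ gives (\ref{cos}). On an escape arc, (\ref{chain}) shows that $e'(t)<0$
for large $t$. As $e(t)\to0$, we get $e(t)>0$, and (b) follows from (\ref{cos}).
\end{proof}

Part (a) of the next lemma is a nonsmooth version of the inequality in \cite{DG}. Part (c) uses the
selection argument of Kurdyka \cite{K}.

\begin{lemma}\label{ineq}{\bf(Three gradient inequalities)}
Fix $\mu\ge0$ and $\zeta\in\R$. Consider all pairs $(x,v)$ with $v\in\partial_\mu F(x)$ and
$e:=F(x)-\zeta>0$.
\begin{itemize}
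\item[(a)] There is $a_0>0$ such that $\|x\|\|v\|\ge a_0e$ whenever $\|x\|\ge1/a_0$ and $e\le a_0$.
\item[(b)] For every rational $a>0$ and every $\tau'>\tau$ there is $R$ such that
$\|x\|\|v\|\ge(a/\tau')e$ whenever $\|x\|\ge R$ and $e\le\|x\|^{-a}$.
\item[(c)] There are $\theta\in[\frac12,1)$ and $K>0$ such that $\|v\|\ge e^\theta$ whenever
$e\le(2+\|x\|)^{-K}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a). Otherwise, (S1) selects a violating pair for each $a_0>0$. Letting $a_0\to0$ gives an arc
with $e\to0^+$ and $t\|v\|/e\to0$. This contradicts (\ref{cos}), because a cosine is at most $1$.

Part (b). Otherwise, (S1) gives an arc of violating pairs. Its exponent in Lemma \ref{arc} is at
least $a$. By (\ref{cos}) its cosine is at least $\tau'>\tau$, which is impossible.

Part (c). Define the semialgebraic function
\[
\varphi(R,\epsilon):=\min\big\{1,\ \inf\{\|v\|:\ \|x\|\le R,\ e=\epsilon\}\big\}.
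\]
Fix $R\ge0$, and suppose that $\varphi(R,\epsilon)<1$ for small $\epsilon$. Select semialgebraic pairs
$(x(\epsilon),v(\epsilon))$ with $\|x\|\le R$, $e=\epsilon$, and
$\|v\|\le\varphi(R,\epsilon)+\epsilon$. As in (\ref{chain}), $1=\ip{v}{x'}$. Since $x$ is bounded,
(S2) gives $\|x'\|=O(\epsilon^{-\theta'})$ for some $\theta'<1$. Hence
$\varphi(R,\epsilon)\sim c_R\epsilon^{\theta_R}$ with $c_R>0$ and $\theta_R<1$. This also holds if
$\varphi(R,\epsilon)=1$ for small $\epsilon$.

By (S3), some rational $\theta\in[\frac12,1)$ exceeds every $\theta_R$. Let $\epsilon_0(R)$ be the
largest number in $(0,1]$ such that $\varphi(R,\epsilon)\ge\epsilon^\theta$ on $(0,\epsilon_0(R))$.
This function is positive, nonincreasing, and semialgebraic. By (S2) there is $K$ with
$\epsilon_0(R)>(2+R)^{-K}$ for all $R\ge0$. Now take $R=\|x\|$.
\end{proof}

\section{Convergence and Divergence}\label{sec4}
\begin{theorem}\label{thm:conv}{\bf(Convergence)}
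An $(\eta,\kappa)$-run has finite length and converges to a stationary point in each of the
following cases:
\begin{itemize}
\item[(i)] $\tau=0$;
\item[(ii)] $\chi_\kappa>2\tau$ and $\eta\ge\bar\eta$;
\item[(iii)] $\chi_\kappa>\tau$, the escape arcs are uniform, and $\eta\ge\bar\eta$.
\end{itemize}
Here $\bar\eta$ depends only on $\kappa$, the data, and the constants of Assumption \ref{B}.
\end{theorem}
\begin{proof}
In case (ii) fix $\chi\in(2\tau,\chi_\kappa)$ and $\mu_0=0$. In case (iii) fix
$\chi\in(\tau,\chi_\kappa)$ and the common modulus $\mu_0$ of the escape arcs. Take $\bar\eta$ from
Lemma \ref{run}(c).

By Lemma \ref{yz}(a), $\cR_k\ge\inf F$. So $\cR_k$ decreases to a limit $\zeta$, and $s_k\to0$ by
Lemma \ref{run}(b). Put $\cE_k=\cR_k-\zeta$ and $e_k=F(x^k)-\zeta$. Then
\begin{equation}\label{eE}
\cE_k-Cs_k^2\le e_k\le\cE_k .
\end{equation}
If some $\cE_k$ vanishes, the run is eventually constant and we go to Step 3. So assume
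$\cE_k>0$ for all $k$. We apply Lemma \ref{ineq} with $\mu=\kappa\eta+\eta_0$.

{\it Step 1. We have $\cE_k\le(2+\|x^k\|)^{-K}$ for large $k$.}
This is clear if $\{x^k\}$ is bounded. Otherwise $M_k:=\max_{j\le k}\|x^j\|\to\infty$, and it
suffices to show that
\[
a^*:=\liminf_{k\to\infty}\frac{\log(1/\cE_k)}{\log M_k}
\]
is infinite. Suppose that $a^*<\infty$. Then there is an infinite set $\mathcal K$ of indices with
$M_k>M_{k-1}$ along which
\[
\log(\cE_{k-1}/\cE_k)\le(a^*+o(1))\log(M_k/M_{k-1}).
\]
Indeed, otherwise there is $a'>a^*$ with $\log(\cE_{k-1}/\cE_k)\ge a'\log(M_k/M_{k-1})$ for all large
$k$, and summation gives $a^*\ge a'$.

For $k\in\mathcal K$ we have $M_k=\|x^k\|$ and $0<M_k-M_{k-1}\le\|\Delta x^k\|\to0$. Therefore
\begin{equation}\label{rec}
\cE_{k-1}-\cE_k\le(a^*+o(1))\,\cE_k\frac{\|\Delta x^k\|}{\|x^k\|},\qquad k\in\mathcal K .
\end{equation}
Along $\mathcal K$, Lemma \ref{run}(b) now gives $s_k^2=o(\cE_k)$, and so $e_k\sim\cE_k$ by
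(\ref{eE}). Suppose that $\chi'>0$ satisfies
\begin{equation}\label{angle}
\cE_{k-1}-\cE_k\ge\chi'\|v^k\|\|\Delta x^k\|\qquad\mbox{for large }k\in\mathcal K .
\end{equation}
Then (\ref{rec}) yields
\begin{equation}\label{flat}
\chi'\|x^k\|\|v^k\|\le(a^*+o(1))\,e_k,\qquad k\in\mathcal K .
\end{equation}
Lemma \ref{ineq}(a) implies $a^*>0$. For rational $a\in(0,a^*)$ we have
$e_k\le\cE_k\le\|x^k\|^{-a}$ for large $k\in\mathcal K$. So Lemma \ref{ineq}(b) gives
$\chi'a/\tau'\le a^*$ for all $\tau'>\tau$. Letting $a\to a^*$ and $\tau'\to\tau$, we conclude that
\begin{equation}\label{key}
\mbox{(\ref{angle}) implies }\chi'\le\tau .
\end{equation}

By Lemma \ref{run}(a) and (b), (\ref{angle}) always holds for some $\chi'>0$. This contradicts
(\ref{key}) in case (i). In case (ii), (\ref{angle}) holds with $\chi'=\chi/2>\tau$, again a
contradiction.

In case (iii), we first use (\ref{flat}) with some $\chi'>0$. It shows that, for a rational
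$a\in(0,a^*)$ and a constant $K_1$, the pairs $(x^k,v^k)$ with large $k\in\mathcal K$ lie in the
semialgebraic set
\[
\mathcal S=\big\{(x,v):\ v\in\partial_\mu F(x),\ \ 0<F(x)-\zeta\le\|x\|^{-a},\ \
\|x\|\|v\|\le K_1(F(x)-\zeta)\big\}.
\]
By (\ref{cos}), every arc in $\mathcal S$ is an escape arc. By uniformity and (S1), the pairs of
$\mathcal S$ with $v\notin\partial_{\mu_0}F(x)$ therefore have bounded $x$. So Lemma \ref{run}(c)
gives (\ref{angle}) with $\chi'=\chi>\tau$, which contradicts (\ref{key}). Thus $a^*=\infty$ in all
cases.

{\it Step 2. Finite length.}
Let $k$ be large. If $e_k\ge\cE_k/2$, then Step 1 and Lemma \ref{ineq}(c) give
$\|v^k\|\ge(\cE_k/2)^\theta$. Otherwise $Cs_k^2\ge\cE_k/2$ by (\ref{eE}). Since $\theta\ge\frac12$, in
both cases $\cE_k^\theta\le Cs_k$. By concavity,
\[
\sigma s_{k+1}^2\le\cE_k-\cE_{k+1}
\le\frac{\cE_k^\theta}{1-\theta}\big(\cE_k^{1-\theta}-\cE_{k+1}^{1-\theta}\big)
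\le Cs_k\big(\cE_k^{1-\theta}-\cE_{k+1}^{1-\theta}\big).
\]
Hence $s_{k+1}\le\frac12s_k+C(\cE_k^{1-\theta}-\cE_{k+1}^{1-\theta})$, and $\sum_ks_k<\infty$.

{\it Step 3. Stationarity.}
Let $(x^*,y^*,z^*)$ be the limit. The $z$ update gives feasibility, and (\ref{opt}) gives
$\nabla h(y^*)+B^*z^*=0$. Passing to the limit in (\ref{prox}) by lower semicontinuity gives
$-\nabla g(x^*)-A^*z^*\in\partial_{\kappa\eta}f(x^*)$.
\end{proof}

\begin{theorem}\label{thm:div}{\bf(Divergence)}
Suppose that $\chi_\kappa<\tau$. For every sufficiently large $\eta$ there is an $(\eta,\kappa)$-run
with $\|x^k\|\asymp k^{1/(a+2)}$ for some $a>0$. All subproblems of this run have unique solutions.
\end{theorem}
\begin{proof}
Take an escape arc with $\ip\omega{\bar\omega}>\chi_\kappa$, modulus $\mu$, and exponent $a$. We
prescribe $x^k$ on this arc, and choose the metrics afterwards. For $\eta\ge1$ and large $t_0$, define
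\[
t_{k+1}=t_k+\frac{\|v(t_k)\|}{\eta\sqrt\kappa},\qquad x^k=x(t_k).
\]
By Lemma \ref{arc}(b), $t_k\to\infty$ and $t_{k+1}^{a+2}-t_k^{a+2}$ has a positive limit. So
$\|x^k\|\asymp k^{1/(a+2)}$. The same lemma and $x'(t)\to\omega$ give
\begin{equation}\label{unif}
\frac{\Delta t_{k+1}}{\Delta t_k}\to1,\qquad \frac{\Delta x^k}{\Delta t_k}\to\omega,\qquad
-\frac{v(t_k)}{\eta\Delta t_k}\to\sqrt\kappa\,\bar\omega\qquad\mbox{as }t_0\to\infty,
\end{equation}
uniformly in $k\ge1$ and $\eta\ge1$. Put $y^0=Y(x^0)$ and $z^0=-(B^\dagger)^*\nabla h(y^0)$, and
generate $y^k,z^k$ by the last two lines of (\ref{Alg}).

{\it Step 1. We have $\|\varepsilon^k\|\le C\Delta t_k$, with $C$ independent of $\eta$ and of
large $t_0$.}
By Lemma \ref{yz}(c) and the descent inequality for $\Phi$,
\[
\cV_k-\cV_{k+1}\ge\ip{\varepsilon^{k+1}}{\Delta x^{k+1}}-\eta_0\|\Delta x^{k+1}\|^2
+\sigma_0\delta_{k+1}^2 .
\]
Lemma \ref{yz}(b), Young's inequality, and (\ref{unif}) turn this into
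\begin{equation}\label{iss}
\cV_{k+1}+\frac{\sigma_0}2\delta_{k+1}^2\le\cV_k+C(\Delta t_{k+1})^2,\qquad k\ge1 .
\end{equation}
By Lemma \ref{yz}(a), the left side is at least $(1+2\epsilon)\cV_{k+1}$ for a fixed $\epsilon>0$.
For large $t_0$ we have $(\Delta t_k)^2\le(1+\epsilon)(\Delta t_{k+1})^2$, and hence
\[
(1+2\epsilon)\frac{\cV_{k+1}}{(\Delta t_{k+1})^2}\le(1+\epsilon)\frac{\cV_k}{(\Delta t_k)^2}+C .
\]
The initialization gives $(\alpha B^*B+Q_2^0)\Delta y^1=-\alpha B^*A\Delta x^1$ and
$\Delta z^1=\alpha\beta(A\Delta x^1+B\Delta y^1)$. So $\delta_1\le C\Delta t_1$. By induction
$\cV_k\le C(\Delta t_k)^2$ for all $k\ge1$. Then (\ref{iss}) gives $\delta_k\le C\Delta t_k$, and
Lemma \ref{yz}(b) gives the claim.

{\it Step 2. The metrics.}
We want
\begin{equation}\label{sec}
Q_1^{k-1}\Delta x^k=\varepsilon^k-v(t_k).
\end{equation}
Consider the inner product of Lemma \ref{secant} with $d=\Delta x^k$ and $p=\varepsilon^k-v(t_k)$,
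divided by $(\eta\Delta t_k)^2$. By (\ref{unif}) and Step 1, as $\eta,t_0\to\infty$ it tends,
uniformly in $k$, to
\[
\ip{\sqrt\kappa\,\bar\omega-\omega}{\kappa\omega-\sqrt\kappa\,\bar\omega}
=(1+\kappa)\sqrt\kappa\,\big(\ip\omega{\bar\omega}-\chi_\kappa\big)>0 .
\]
So for large $\eta$ and $t_0$, each equation (\ref{sec}) has a symmetric solution with
$\eta I\preceq Q_1^{k-1}\preceq\kappa\eta I$.

{\it Step 3. The $x$ update.}
The vector $\xi=v(t_k)-\nabla\Phi(x^k)$ belongs to $\partial_{\mu+\eta_0}f(x^k)$. By (\ref{sec}),
$\xi+p^{k-1}+Q_1^{k-1}\Delta x^k=0$. Therefore
\[
\hat f^{k-1}(x)\ge\hat f^{k-1}(x^k)+\frac{\eta-\mu-\eta_0}2\|x-x^k\|^2\qquad\forall x .
\]
For $\eta>\mu+\eta_0$, the point $x^k$ is the unique solution of its subproblem. The $y$ subproblem
is strongly convex by A3.
\end{proof}

\begin{theorem}\label{thm:iff}{\bf(Exact criterion for boundedness)}
The following statements are equivalent.
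\begin{itemize}
\item[(a)] $\tau=0$.
\item[(b)] For all $\mu\ge0$ and $\zeta\in\R$ there are $\theta\in(0,1)$ and $\epsilon_0>0$ such that
\begin{equation}\label{wKL}
(1+\|x\|)\,\|v\|\ge(F(x)-\zeta)^\theta
\end{equation}
whenever $v\in\partial_\mu F(x)$ and $\zeta<F(x)<\zeta+\epsilon_0$.
\item[(c)] Every run is bounded.
\item[(d)] Every run has finite length and converges to a stationary point.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{thm:conv} gives (a)$\Rightarrow$(d), and (d)$\Rightarrow$(c) is clear. Since
$\chi_\kappa\to0$ as $\kappa\to\infty$, Theorem \ref{thm:div} gives (c)$\Rightarrow$(a). On an escape
arc we have $t\|v\|=O(e)$ by Lemma \ref{arc}, so (b)$\Rightarrow$(a).

Assume (a). Let $\varphi(\epsilon)$ be the minimum of $1$ and the infimum of $(1+\|x\|)\|v\|$ over the
pairs with $F(x)=\zeta+\epsilon$ and $v\in\partial_\mu F(x)$. By (S2), it suffices to show that
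$\varphi(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0^+$. If this fails, (S1) and (S2) give a
semialgebraic curve of such pairs with $(1+\|x\|)\|v\|=O(\epsilon)$. By Lemma \ref{ineq}(c), $x$ is
not bounded on this curve. So the curve is an arc, and its cosine is positive by (\ref{cos}). This
contradicts (a).
\end{proof}

\begin{remark}
Suppose that $\tau>0$ and that the escape arcs are uniform. Then, for large $\eta$, Theorems
\ref{thm:conv} and \ref{thm:div} give convergence of all runs for $\kappa<\kappa^*$ and a divergent
run for $\kappa>\kappa^*$, where
\begin{equation}\label{kstar}
\kappa^*=\frac{1+\sqrt{1-\tau^2}}{1-\sqrt{1-\tau^2}} .
\end{equation}
This threshold depends only on $F$. It does not depend on the splitting, on $\alpha$ and $\beta$, or
on $Q_2^k$.
\end{remark}

\section{Application Examples}\label{sec5}
A matrix $E$ is a {\it symmetry} of $F$ if $F(\exp(sE)x)=F(x)$ for all $s\in\R$ and all $x$.

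\begin{lemma}\label{sym}{\bf(Symmetries bound the cosine)}
For every escape arc and every symmetry $E$, we have $\ip{\bar\omega}{E\omega}=0$. Consequently
$\ip\omega{\bar\omega}\le\|\omega-E\omega\|$.
\end{lemma}
\begin{proof}
Insert $x'=\exp(sE)x$ in the definition of $v\in\partial_\mu F(x)$, and let $s\to0^\pm$. This gives
$\ip v{Ex}=0$. Normalize and pass to the limit along the arc.
\end{proof}

\begin{theorem}\label{thm:zero}{\bf(Problems with index zero)}
Under Assumptions \ref{A} and \ref{B}, suppose that $F$ has one of the following forms, where $\ell$
is coercive and possibly nonsmooth.
\begin{itemize}
\item[(a)] $F(W_1,\dots,W_N)=\ell(W_N\cdots W_1)$, for matrices of any compatible sizes.
\item[(b)] $F(W_1,W_2)=\ell(W_2W_1)$ if all entries of $W_1$ and $W_2$ are nonnegative, and
$F=+\infty$ otherwise.
\item[(c)] ${\rm dom}\,F$ is a finite union of relatively open polyhedra, on each of which $F$ is a
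polynomial of degree at most two.
\end{itemize}
Then $\tau=0$. Hence every run has finite length and converges to a stationary point.
\end{theorem}
Case (c) covers least squares with an $\ell_0$, SCAD, or MCP penalty, for any design matrix.

\medskip
\begin{proof}
Suppose that there is an escape arc. In (a) and (b), write $\omega=(\Omega_1,\dots,\Omega_N)$ and
$\bar\omega=(V_1,\dots,V_N)$, with $N=2$ in (b). The product $W_N\cdots W_1$ is bounded along the
arc. Dividing it by $t^N$ gives $\Omega_N\cdots\Omega_1=0$.

Part (a). For $i<N$ and any square $H$ of the right size, $F$ is invariant under
$(W_i,W_{i+1})\mapsto(\exp(sH)W_i,\,W_{i+1}\exp(-sH))$. So Lemma \ref{sym} gives
$\Omega_iV_i^*=V_{i+1}^*\Omega_{i+1}$. Put $T_i=V_i^*\Omega_i$. Then
${\rm tr}\,T_{i+1}={\rm tr}\,T_i$ and $T_{i+1}\Omega_i=\Omega_iT_i$. By induction on $j$,
\[
V_1^*\cdots V_j^*\,\Omega_j\cdots\Omega_1=T_1^{\,j},\qquad 1\le j\le N.
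\]
Thus $T_1^N=0$, and $\ip\omega{\bar\omega}=\sum_i{\rm tr}\,T_i=N\,{\rm tr}\,T_1=0$. This is a
contradiction.

Part (b). The same invariance holds for diagonal $H$. The matrices $\Omega_1,\Omega_2$ are
nonnegative and have zero product. So for each $j$, column $j$ of $\Omega_2$ or row $j$ of $\Omega_1$
vanishes. Put $H_{jj}=1$ in the first case and $H_{jj}=-1$ otherwise. Then $H\Omega_1=\Omega_1$ and
$-\Omega_2H=\Omega_2$. This symmetry satisfies $E\omega=\omega$, which contradicts Lemma \ref{sym}.

Part (c). The arc eventually stays in one piece. Let $q$ be the corresponding quadratic function on
the affine hull of that piece. Its gradient is the projection of $v$ onto the direction space of
the hull, so $\|\nabla q(x)\|\le\|v\|\to0$. The range of the affine map $\nabla q$ is closed, so $q$
has a critical point $\bar x$. Diagonalizing the Hessian gives
$|q(x)-q(\bar x)|\le C\|\nabla q(x)\|^2$. Hence $\zeta=q(\bar x)$ and $e\le C\|v\|^2$. By Lemma
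\ref{arc} this means $t^{-a}=O(t^{-2a-2})$, which is false.
\end{proof}

\begin{remark}
A factorization loss usually has no globally Lipschitz gradient, so in (\ref{OP}) it belongs to
$f$. The argument also applies to explicit methods. Suppose that $\ell$ in (a) is $C^1$, coercive,
and semialgebraic. The proof of (\ref{wKL}) uses $v$ only through the chain rule along curves, so
it remains valid with $\{\nabla F(x)\}$ in place of $\partial_\mu F(x)$. Let $F(x^k)$ decrease
strictly to $\zeta$ under the descent condition of \cite{AMA},
\[
F(x^k)-F(x^{k+1})\ge\chi\|\nabla F(x^k)\|\|\Delta x^{k+1}\|,\qquad\chi>0 .
\]
With $e_k=F(x^k)-\zeta$, we get
$\|\Delta x^{k+1}\|/(1+\|x^k\|)\le C(e_k^{1-\theta}-e_{k+1}^{1-\theta})$ for large $k$. So
$\log(1+\|x^k\|)$ is bounded, and the sequence has finite length. This covers gradient descent with
an Armijo line search and any positive definite preconditioners of bounded condition number.
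\end{remark}

We now add one bias to a scalar instance of (a). Let $N\ge2$, $x=(w_0,w_1,\dots,w_N,b)$, and
$\pi=w_1\cdots w_N$. Consider
\begin{equation}\label{net}
F_N(x)=\tfrac12(w_0\pi-1)^2+\tfrac12(w_0b)^2 .
\end{equation}
Up to a constant factor, this is the squared error of the network $\xi\mapsto w_0(\pi\xi+b)$ on the
data $1\mapsto1$, $-1\mapsto-1$. Its minimum $0$ is attained.

\begin{theorem}\label{thm:bias}{\bf(Exact threshold for a network with a bias)}
For $F=F_N$, the escape arcs are uniform and $\tau=(N-1)/(N+1)$. Put
\[
\kappa_N=\Big(\frac{\sqrt N+1}{\sqrt N-1}\Big)^2 .
\]
Consider any splitting of $F_N$ that satisfies Assumptions \ref{A} and \ref{B}. If
$\kappa<\kappa_N$, then for all large $\eta$ every $(\eta,\kappa)$-run converges. If
$\kappa>\kappa_N$, then for all large $\eta$ some $(\eta,\kappa)$-run tends to infinity.
\end{theorem}
Note that $\kappa_2=17+12\sqrt2$, and that $\kappa_N\to1$ as $N\to\infty$.

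\medskip
\begin{proof}
{\it Upper bound on $\tau$.}
For $\xi\in\R^N$ and $\Sigma=\sum_i\xi_i$, the matrix
$E={\rm diag}(-\Sigma,\xi_1,\dots,\xi_N,\Sigma)$ is a symmetry. On an escape arc, $w_0\pi$ and $w_0b$
are bounded. Hence $\omega_0\omega_1\cdots\omega_N=0$ and $\omega_0\omega_b=0$.

Suppose that $\omega_i=0$ for some $1\le i\le N$. Take $\xi_j=1$ for $j\ne i$. Choose $\xi_i$ so that
$\Sigma=-1$ if $\omega_0\ne0$, and $\Sigma=1$ otherwise. Then $E\omega=\omega$, which contradicts
Lemma \ref{sym}. So $\omega_1,\dots,\omega_N$ are nonzero and $\omega_0=0$. Now take all
$\xi_i=2/(N+1)$. This gives $\|\omega-E\omega\|=(N-1)/(N+1)$, and so $\tau\le(N-1)/(N+1)$.

{\it Uniformity.}
Consider any curve with $\|x\|=t\to\infty$ on which $F$ is bounded, $|\pi|\asymp t^N$, and
$\nabla F\to0$. By the above and Lemma \ref{arc}, every escape arc is such a curve. Put
$r_1=w_0\pi-1$ and $r_2=w_0b$. Then $w_0=O(t^{-N})$ and $r_2=O(t^{1-N})$. From
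$\partial_{w_0}F=r_1\pi+r_2b$ we get $r_1=O(t^{-N})$. On the unit ball around $x$, the Hessians of
$r_1$ and $r_2$ are $O(t^{N-1})$ and $O(1)$. So for $\|d\|\le1$, the convexity of the square gives
\begin{align*}
F(x+d)-F(x)-\ip{\nabla F(x)}d
&\ge\sum_{i=1}^2r_i(x)\big(r_i(x+d)-r_i(x)-\ip{\nabla r_i(x)}d\big)\\
&\ge-\frac Ct\|d\|^2 .
\end{align*}
For $\|d\|\ge1$, the left side is at least $-(F(x)+\|\nabla F(x)\|)\|d\|^2$, and this coefficient
tends to zero. Thus $\nabla F(x)\in\partial_1F(x)$ for large $t$.

{\it Lower bound on $\tau$.}
With $\vartheta=(w_0b)^2$, direct differentiation gives
\begin{equation}\label{euler}
b\,\partial_bF=\vartheta,\qquad w_i\,\partial_{w_i}F=w_0\,\partial_{w_0}F-\vartheta\quad(1\le i\le N).
\end{equation}
Take $w_1=\dots=w_N=b=s$ and $w_0=s^N/(s^{2N}+s^2)$, and let $s\to\infty$. Then $\partial_{w_0}F=0$,
so $-\nabla F=(\vartheta/s)(0,1,\dots,1,-1)$. By the previous paragraph this curve is an arc. Its
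direction $\omega$ is a positive multiple of $(0,1,\dots,1,1)$, so its cosine is $(N-1)/(N+1)$.

Finally, $\sqrt{1-\tau^2}=2\sqrt N/(N+1)$, and (\ref{kstar}) gives $\kappa^*=\kappa_N$.
\end{proof}

The metrics in Theorem \ref{thm:div} are adjusted at every step. For $F_N$, the same threshold is
reached without any adjustment.

\begin{theorem}\label{thm:const}{\bf(Divergence with a constant metric)}
Let $f=F_N$, $g=h=0$, $A=I$, $B=-I$, $c=0$, and $Q_2^k=0$. Let $\beta\in(0,2)$, $\eta>\alpha>0$, and
$\kappa>\kappa_N$. There are a matrix $\eta I\preceq Q\preceq\kappa\eta I$ and a nonempty open set
$\mathcal O$ with the following property. Every run with $Q_1^k\equiv Q$, $x^0=y^0\in\mathcal O$, and
$z^0=0$ satisfies $\|x^k\|\asymp k^{1/(2N)}$.
\end{theorem}
\begin{proof}
By induction $y^k=x^k$ and $z^k=0$. So $x^{k+1}$ minimizes $F+\frac12\|\cdot-x^k\|_Q^2$, where
$F=F_N$. Write $x=(w_0,\hat x)$ with $\hat x\in\R^{N+1}$. Let ${\bf e}=(1,\dots,1,0)/\sqrt N$ and
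${\bf e}'=(0,\dots,0,1)$, and define
\[
\epsilon=\frac{\kappa-1}{\kappa+1},\qquad
P=I-\epsilon\big({\bf e}\,{\bf e}'^*+{\bf e}'{\bf e}^*\big),\qquad
q=\frac\eta{1-\epsilon},\qquad Q=q\,{\rm diag}(1,P).
\]
The extreme eigenvalues of $Q$ are $\eta$ and $\kappa\eta$. The hypothesis $\kappa>\kappa_N$ says
that $(N+1)\epsilon>2\sqrt N$.

{\it Step 1. A cone.}
On the open positive orthant of $\R^{N+1}$, put
\[
G=\nabla\log(\pi/b)=\Big(\frac1{w_1},\dots,\frac1{w_N},-\frac1b\Big),\qquad
J=\log(\pi/b)-(N-1)\log\|\hat x\|_P .
\]
The function $J$ is homogeneous of degree zero, and $P^{-1}(G-\nabla J)$ is parallel to $\hat x$.
Hence
\begin{equation}\label{GJ}
\ip{G}{\hat x}=N-1,\qquad\ip{\nabla J}{P^{-1}G}=\|\nabla J\|^2_{P^{-1}} .
\end{equation}
For $s>0$,
\[
\frac d{ds}J({\bf e}+s{\bf e}')=-\frac{Ns^2-(N+1)\epsilon s+1}{s(1-2\epsilon s+s^2)} .
\]
The numerator has two distinct positive roots, and the larger one, $s_+$, is a strict local
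maximizer. Adding to ${\bf e}+s{\bf e}'$ a nonzero vector orthogonal to ${\bf e}$ and ${\bf e}'$
increases $\|\hat x\|_P$. It also decreases $\pi$, by the arithmetic-geometric mean inequality. So
$\hat x_+={\bf e}+s_+{\bf e}'$ is a strict local maximizer of $J$ on the hyperplane
$\ip{\hat x}{{\bf e}}=1$.

Take a small closed ball $\mathcal N$ around $\hat x_+$ in this hyperplane, inside the open orthant.
By Sard's theorem, $J$ has a regular value $j$ with $\max_{\partial\mathcal N}J<j<J(\hat x_+)$. Let
$\mathcal U$ be the set of positive multiples of points of $\mathcal N\cap\{J\ge j\}$.

{\it Step 2. One iteration.}
Suppose that $\hat x^k\in\mathcal U$, that $F(x^k)<1/8$, and that $t=\|\hat x^k\|_P$ is large.
Minimality gives $F(x^{k+1})<1/8$ and $\|\Delta x^{k+1}\|=O(1)$. So the segment
$[\hat x^k,\hat x^{k+1}]$ lies in the cone over $\mathcal N$, where all coordinates are $\asymp t$. At
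both iterates $\frac12<w_0\pi<\frac32$, and thus $w_0\asymp t^{-N}$. At $x^{k+1}$ we therefore have
\[
\vartheta\asymp t^{2-2N},\qquad
w_0\,\partial_{w_0}F=-q\,w_0\,\Delta w_0^{k+1}=O(\vartheta t^{-2}).
\]
Insert this in (\ref{euler}), and use $\nabla F(x^{k+1})=-Q\Delta x^{k+1}$. Since $G$ varies by
$O(t^{-2})$ on the segment, every point $\tilde x$ of the segment satisfies
\begin{equation}\label{step}
q\,\Delta\hat x^{k+1}=\vartheta\big(P^{-1}G(\tilde x)+O(t^{-2})\big).
\end{equation}
If $J(\tilde x)=j$, then $\|\nabla J(\tilde x)\|\asymp1/t$. In that case (\ref{GJ}) and (\ref{step})
give $\ip{\nabla J(\tilde x)}{\Delta\hat x^{k+1}}>0$. So $J$ cannot drop below $j$ along the segment,
and $\hat x^{k+1}\in\mathcal U$. Taking for $\tilde x$ the midpoint, we also get
\begin{equation}\label{grow}
\|\hat x^{k+1}\|_P^2-\|\hat x^k\|_P^2=2\ip{P\Delta\hat x^{k+1}}{\tilde x}
=\frac{2\vartheta}q\big(N-1+O(t^{-1})\big)\asymp t^{2-2N}.
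\end{equation}

{\it Step 3. Conclusion.}
Let $t_0$ be so large that Step 2 applies for all $t\ge t_0$. Let $\mathcal O$ be the set of $x$ with
$\hat x\in{\rm int}\,\mathcal U$, $\|\hat x\|_P>t_0$, and $F(x)<1/8$. It is open. It is nonempty, as
one sees by taking a large multiple of $\hat x_+$ and $w_0=1/\pi$. For $x^0\in\mathcal O$, Step 2
applies at every iteration. By (\ref{grow}), the increments of $\|\hat x^k\|_P^{2N}$ are $\asymp1$.
Since $w_0^k$ stays bounded, the result follows.
\end{proof}

\section{Concluding Remarks}\label{sec6}
For semialgebraic problems under Assumptions \ref{A} and \ref{B}, coercivity in the analysis of
PL-ADMM can be relaxed exactly to the condition $\tau=0$, or equivalently to the weighted inequality
(\ref{wKL}). This condition holds for several standard noncoercive models. It does not follow from
the existence of minimizers. For every $\kappa>1$, Theorem \ref{thm:const} gives a polynomial least
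squares problem with minimizers on which a constant metric of condition number $\kappa$ diverges,
although all sufficiently large scalar metrics converge.

Three points remain open when $\tau>0$. We have not decided the borderline case $\chi_\kappa=\tau$.
Without uniformity of the escape arcs, the range $\tau<\chi_\kappa\le2\tau$ is also undecided.
Finally, our general thresholds for $\kappa$ concern large $\eta$, and for moderate $\eta$ they may
depend on the splitting.

\end{document}
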